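\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\CI}{\mathcal{C}}
\newcommand{\alg}{\ensuremath{\mathtt{PriceSweep}}}
\newcommand{\regret}{\mathtt{Regret}}

\title{Bandits with budgets: competing with an oracle that knows\\ the click rates, but not whose they are}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for pay-per-click ad allocation with budgets are usually compared with a benchmark that knows the click probability of each ad. We ask how close one can get to a benchmark that is given the list of click probabilities, but must find out which ad has which. For ads with equal bids and budgets, this is the best that a label-blind algorithm can do on an instance, even if it is designed for that instance.

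For $k$ ads with equal bids and budgets of at most $N$ clicks, the worst-case regret is $\sqrt{kN}$ up to logarithmic factors. When the total budget is comparable to the time horizon $T$, this is $\tilde O(\sqrt T)$, a factor of $\sqrt k$ below the known guarantees. We assume no prior and no structure on the click probabilities.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem (\emph{MAB}), an algorithm learns the rewards of $k$ arms by trying them over $T$ rounds. It is judged against a benchmark that knows the expected rewards from the start, and in the worst case it falls short by about $\sqrt{kT}$~\cite{exp3}.

Slivkins~\cite{slivkins} studied a version motivated by internet advertising. Arms are ads, an advertiser pays for each click, and an ad is withdrawn once its budget is spent. He showed that a variant of $\mathtt{UCB1}$~\cite{ucb1}, called $\mathtt{BudgetedUCB}$, has regret $O(\sqrt{kT\log T})$ against the benchmark that knows each ad's click probability (\emph{CTR}).

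This guarantee says little about a market of many small advertisers. The benchmark has two advantages there. It knows which CTRs occur in the market, and it knows which ad has which. The second advantage is beyond the reach of any algorithm. The first one matters as well: it determines whether to search for rare excellent ads, how long to tolerate an ad with few clicks, and how good an ad must be to deserve its whole budget. We ask how much an algorithm must lose for lacking the first advantage alone.

\subsection{Problem formulation}

There are $k$ ads and $T\geq 2$ rounds. Ad $i$ has a known payment-per-click $b_i\in(0,1]$ (its \emph{bid}), a known budget that pays for $N_i\geq1$ clicks, and an unknown CTR $\mu_i\in[0,1]$. In each round an algorithm shows at most one ad $i$. The ad is clicked independently with probability $\mu_i$, in which case the algorithm earns $b_i$. After $N_i$ clicks the ad is \emph{exhausted} and cannot be shown again. Put $w_i=b_i\mu_i$ and $N=\max_i N_i$. We assume $k,N\le T$.

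The ads are divided into $D$ known \emph{groups}, and ads in a group have the same bid. The main case is $D=1$. An adversary picks an arbitrary \emph{list} of CTRs for each group. Each list is assigned to the ads of its group by an independent, uniformly random permutation.

\xhdr{Benchmark.}
The \emph{list benchmark} is the best adaptive algorithm that is told the lists but not the permutations. For an algorithm $\mathcal A$ that is told neither, $\regret(\mathcal A)$ is the expected reward of the list benchmark minus that of $\mathcal A$.

\subsection{Our contributions}

We give an algorithm, \alg, and a lower bound that matches it up to logarithmic factors for $D=1$.

\begin{theorem}\label{thm:main}
For all lists, $\regret(\alg)= O\big(D^4\sqrt{kN}\,\log^{19}T\big)$.
\end{theorem}

\begin{theorem}\label{thm:lb}
There is an absolute constant $C$ such that the following holds. Let $D=1$, $b_i\equiv1$, $N_i\equiv N$ and $C(k+N)\le T\le kN/C$. Then every algorithm has regret $\Omega(\sqrt{kN})$ on some list.
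\end{theorem}

Thus the horizon in $\sqrt{kT}$ is replaced by the budget of a single ad. If the total budget $kN$ is $O(T)$, the regret is $\tilde O(\sqrt T)$ however many ads share that budget. The improvement requires a new algorithm. For example, let $k=T$ and $N=\sqrt T$, with half of the CTRs equal to $0$ and half equal to $1$. Then $\mathtt{BudgetedUCB}$ shows each ad once and earns $T/2$, while the list benchmark earns $T-o(T)$.

The random permutation serves only to hide the labels. Averaging Theorem~\ref{thm:main} gives two statements that do not mention it.

\begin{corollary}\label{cor:main}
Up to the bound in Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] Suppose budgets are equal within each group, and let \alg{} start by renumbering each group at random. On every fixed vector of CTRs, it earns as much as any algorithm that is invariant under renumbering within groups, including one tuned to this vector.
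\item[(b)] Suppose the CTRs are drawn from any prior that is exchangeable within groups, with arbitrary correlations. Without knowing the prior, \alg{} earns as much as the Bayes-optimal policy.
\end{itemize}
\end{corollary}

The algorithm charges a virtual price for each impression and learns a stopping rule that says when to give up on an ad at this price. There are three difficulties. First, the list benchmark is not a stopping rule: it can reason by elimination, since what it learns about one ad tells it about the others. Second, neither the lists nor the rules form a small class. Both are resolved by one construction (Lemma~\ref{lm:tag}), which compresses the relevant part of an ad's click history into a sufficient statistic with $O(\log^2T)$ values. Third, the right price is unknown, and impressions given at too low a price cannot be taken back. We use a descending search in which the cost of overshooting is bounded by a fraction of the total loss (Lemma~\ref{lm:final}).

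\subsection{Discussion}

The improvement is due to the budgets. If they never bind, so that $N=T$, our bound is again $\tilde O(\sqrt{kT})$. A budget limits what can be lost by overlooking one ad, and it makes the algorithm face the same stopping problem many times.

The result is information-theoretic. \alg{} enumerates stopping rules and is not computationally efficient, and we have not optimized the powers of $D$ and $\log T$. It also needs to know the budgets, which $\mathtt{BudgetedUCB}$ does not. We leave open the correct rate when there are many distinct bids.

\section{Our algorithm: \alg}\label{sec:alg}

We may assume that $T$ exceeds a large absolute constant. Put
\[ H=\sqrt{kN},\qquad \eps=\min(1,\sqrt{k/N}),\qquad L=\lceil 40\ln T\rceil,\qquad M=T^3 .\]
Note that $\eps N\le H$, and that $1/\eps=H/k$ if $\eps<1$. When discussing one ad we often drop the subscript $i$. We write $\vee$ and $\wedge$ for maximum and minimum.

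\xhdr{Rules and prices.}
As in~\cite{slivkins}, each ad has an infinite \emph{stack} of Bernoulli$(\mu)$ entries, and its $n$-th impression reveals the $n$-th entry. Let $c(n)$ be the number of clicks among the first $n$ entries. A \emph{rule} is a stopping time $\tau\le M$ of the stack that does not go past exhaustion. A \emph{profile} $\tau=(\tau_1,\ldots,\tau_k)$ has one rule for each ad.

At a \emph{price} $\lambda\in[\frac1{2T},1]$, the \emph{gain} from $n$ impressions is $b\,c(n)-\lambda n$. Let $\gap_i^\lambda(\tau)$ be the largest expected gain of a rule for ad $i$, minus the expected gain of $\tau$. Expectations for one ad refer to its marginal law, in which $\mu$ is uniform on the list of its group. For a profile, $\gap^\lambda(\tau)=\frac1k\sum_i\gap^\lambda_i(\tau_i)$.

\xhdr{Admissible rules.}
Let $\theta(p)=\arcsin\sqrt p$. The confidence interval for $w$ is $\CI(0)=[0,b]$ and
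\[ \CI(n)=\big\{\,bp:\ p\in[0,1],\ |\theta(p)-\theta(c(n)/n)|\le\sqrt{L/n}\,\big\},\qquad n\geq1. \]
Let $\sigma(x)$ be the first $n\geq0$ at which the ad is exhausted or $\max\CI(n)<x$. It is non-increasing in $x$, and equals $0$ for $x>b$, including $x=\infty$. For a given price $\lambda$, let $\sigma^+=\sigma(\frac{\lambda}{1-\eps})$, and let $\zeta$ be the first $n$ with $\min\CI(n)>\lambda$. A rule $\tau$ is \emph{$\lambda$-admissible} if
\[ \sigma^+\le\tau\le\sigma(\lambda),\qquad\text{and}\qquad \tau=\sigma(\lambda)\text{ whenever }\tau\geq\zeta. \]
The maximum of $\lambda$-admissible rules is $\lambda$-admissible. A profile is $\lambda$-admissible if all its rules are. Corollary~\ref{cor:features} gives each such profile a known feature vector $\phi(\tau)\in\mathbb R^d$, with $d=\Theta(DL^2)$, in which $\gap^\lambda(\tau)$ is almost exactly affine.

For sufficiently large absolute integer constants $C_1,C_2$, put
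\[ J=C_1L^3,\qquad Q=C_2JdL^3,\qquad m_0=(40d)^2Q,\qquad W=500(d+J)Lm_0H. \]
The algorithm is a sequence of \emph{trials}. Each trial has a price $\lambda$, a \emph{step} $\delta$, and an \emph{allowance} $A=100W/(\delta\lambda)$, and consists of \emph{sweeps}.

\xhdr{Sweeps.}
$\mathtt{Sweep}(\tau,m)$ draws a fresh uniformly random order of all ads and goes through the first $m$ of them. It shows ad $i$ until its total number of impressions is at least $\tau_i$. Rules are always evaluated from the start of the stack, so an ad may need no new impressions.

Let $R$ be the number of rounds left when the sweep starts. The first time the sweep finishes an ad, say its $j$-th, having used at least $A$ rounds, it makes one \emph{check}. If $kA/j>R/4$, the sweep and its trial are \emph{aborted}. Otherwise the sweep goes on, and is called \emph{long}.

\xhdr{Trials.}
Let $S_0$ be the set of $\lambda$-admissible profiles, and let $m_r=2^rm_0$ and $\eta_r=21LH\,2^{-r}$. For $r=0,1,\ldots$, as long as $m_r\le k/(20J)$:
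\begin{enumerate}
\item Choose $\tau^0,\ldots,\tau^d\in S_r$ so that each $\tau\in S_r$ satisfies
$\phi(\tau)-\phi(\tau^0)=\sum_{j=1}^d a_j(\tau)\,(\phi(\tau^j)-\phi(\tau^0))$ with $|a_j(\tau)|\le1$. This is a barycentric spanner~\cite{AK}; a basis of maximal volume is one, by Cramer's rule.
\item Run $\mathtt{Sweep}(\tau^0\vee\cdots\vee\tau^d,\,m_r)$. Let $y_j$ be the realized gain of $\tau^j$ minus that of $\tau^0$, averaged over these $m_r$ ads and rounded to a multiple of $T^{-3}$.
\item Let $S_{r+1}$ consist of those $\tau\in S_r$ whose \emph{score} $\sum_j a_j(\tau)\,y_j$ is within $\eta_r/4$ of the largest.
\end{enumerate}
Then pick a surviving profile $\tau$ and \emph{commit} to it by running $\mathtt{Sweep}(\tau,k)$. If this ends without an abort, the trial \emph{succeeds}. All choices above are made in a fixed deterministic way.

\xhdr{Main loop.}
Start with $\bar\lambda=1$, $\delta=\eps/2$ and $R_0=T$. While $\bar\lambda>1/T$, run a trial with price $\lambda=\bar\lambda e^{-\delta}$ and step $\delta$.
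\begin{itemize}
\item If it is aborted, halve $\delta$.
\item If it succeeds, set $\bar\lambda=\lambda$. If moreover at most $\frac{15}{16}R_0$ rounds are left, \emph{reset}: set $\delta=\eps/2$, and set $R_0$ to the number of rounds left.
\end{itemize}
The algorithm stops when the loop ends or the rounds run out.

An abort requires $A\le T$, so $\delta\geq\frac1{2T}$ throughout. Hence all prices belong to a fixed \emph{grid} of at most $T^2$ points in $[\frac1{2T},1]$. There are at most $T$ aborts and $O(TL)$ successes, and a trial has $O(L)$ sweeps, so there are at most $T^2$ sweeps in all.

\section{Analysis: proof of Theorem~\ref{thm:main}}

\xhdr{Notation.}
For an ad and a price $\lambda$, let $\alpha=b\,(1-\lambda/w)_+$ and $\beta=(\lambda-w)_+$. Both lie in $[0,1]$, and at most one is nonzero. The \emph{loss} from stopping after $n$ impressions is
\[ \ell(n)=\alpha\,(N_i-c(n))+\beta n\ \geq 0. \]
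It counts the unspent budget of a good ad and the impressions of a bad one. Let $\rho=\min_\tau\E\,\ell(\tau)$, over all rules. Define the \emph{deficit}
\begin{equation}\label{eq:deficit}
\gamma(n)\ =\ \alpha N_i-\rho-\big(b\,c(n)-\lambda n\big)\ =\ \ell(n)-\rho-(b-\alpha)\big(c(n)-\mu n\big).
\end{equation}
By Wald's identity, $\E\,\gamma(\tau)=\E\,\ell(\tau)-\rho=\gap^\lambda(\tau)$ for each rule. For an impressions vector $\vec n$, let $|\vec n|=\sum_i n_i$ and $\Gamma^\lambda(\vec n)=\sum_i\gamma_i(n_i)$. The realized reward is
\begin{equation}\label{eq:reward}
\textstyle \sum_i b_i\,c_i(n_i)=K_\lambda+\lambda|\vec n|-\Gamma^\lambda(\vec n),
\end{equation}
where $K_\lambda=\sum_i(\alpha_iN_i-\rho_i)$ does not depend on $\vec n$. We will show that no algorithm makes $\Gamma^\lambda$ very negative at any price, and that \alg{} makes it small at its final price.

An ad is \emph{clean} if $w\in\CI(n)$ for all $n\le M$. The Bernoulli divergence satisfies
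$\mathrm{kl}(p,q)\geq-2\ln\cos(\theta(p)-\theta(q))\geq(\theta(p)-\theta(q))^2$.
So by the Chernoff bound an ad is clean except with probability $2Me^{-L}\le T^{-30}$. An event this rare changes the expectation of a quantity of size $O(M)$ by at most $T^{-26}$. We write $\xi$ for any error term of size $O(T^{-26})$.

\subsection{One ad at one price}

\begin{claim}\label{cl:conf}
Let $x\geq\frac1{4T}$. Then $\sigma(x)\le 8NL/x\le M$. For a clean ad:
\begin{itemize}
\item[(a)] if $w\geq x$, the ad is exhausted at $\sigma(x)$;
\item[(b)] if $w<x$, then $(x-w)\,\sigma(x)\le\min\big(12L\sqrt N,\ 17Lx/(x-w)\big)$;
\item[(c)] $\mu n\le 7NL$ and $|c(n)-\mu n|=O(L\sqrt N)$ for each $n\le M$ up to exhaustion.
\end{itemize}
\end{claim}

\begin{proof}
We use $\sqrt p\le\theta(p)\le\frac\pi2\sqrt p$ and $|\sqrt p-\sqrt q|\le|\theta(p)-\theta(q)|$. If $bp\in\CI(n)$ and $c(n)\le N$, then $\sqrt{pn}\le\frac\pi2\sqrt N+\sqrt L$, so $pn\le7NL$. This gives the bound on $\sigma(x)$ and the first half of (c). The second half follows from $|\sqrt{c(n)}-\sqrt{\mu n}|\le\sqrt L$. Part (a) is immediate.

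For (b), we may assume $x\le b$. If $1\le n<\sigma(x)$, then $\sqrt x-\sqrt w\le2\sqrt{L/n}$. Hence $\sigma(x)\le 17Lx/(x-w)^2$. The other bound in (b) follows by multiplying this with $\sigma(x)\le8NL/x$.
\end{proof}

In particular, a clean ad satisfies
\begin{equation}\label{eq:screen}
\beta\,\sigma\big(\tfrac{\lambda}{1-a}\big)\le 17L/a\qquad\text{for all }a\in(0,1).
\end{equation}

We can make any rule admissible at little cost. Given $n$ up to exhaustion, let $n'=(n\vee\sigma^+)\wedge\sigma(\lambda)$. Put $\chi(n)=n'$ if $n'<\zeta$, and $\chi(n)=\sigma(\lambda)$ otherwise. If $\tau$ is a rule, then $\chi(\tau)$ is a $\lambda$-admissible rule.

\begin{claim}\label{cl:clip}
For a clean ad, $\ell(\chi(n))\le\ell(n)+17LH/k$. Hence some $\lambda$-admissible profile has gap at most $18LH/k$.
\end{claim}

\begin{proof}
If $w\geq\lambda$, then $\chi(n)\geq n$ by Claim~\ref{cl:conf}(a), and $\ell$ is non-increasing. If $w<\lambda$, then $\chi(n)\le n+\sigma^+$. Either $\eps=1$ and $\sigma^+=0$, or \eqref{eq:screen} applies with $a=\eps=k/H$.
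\end{proof}

Call $n$ \emph{$\lambda$-moderate} if $\sigma^+\le n\le\sigma((1-\frac\eps2)\lambda)$, and call a rule $\lambda$-moderate if its value always is. Admissible rules are moderate. Giving up on a good ad can cost far more than $\sqrt N$, but the next lemma shows that a near-optimal rule rarely does so.

\begin{lemma}\label{lm:var}
For a clean ad and $\lambda$-moderate $n$, we have $\ell(n)\le20LH$ and $|\gamma(n)-\ell(n)|=O(L\sqrt N)$. For a $\lambda$-moderate rule $\tau$,
\[ \E[\,\ell(\tau)^2;\ \mathrm{clean}\,]=O\big(L^2N+LH\,\gap^\lambda(\tau)\big). \]
\end{lemma}

\begin{proof}
If $w\geq\lambda/(1-\eps)$, the ad is exhausted and $\ell(n)=0$. If $\lambda\le w<\lambda/(1-\eps)$, then $\ell(n)\le\eps N\le H$. If $w<\lambda$, put $x=(1-\frac\eps2)\lambda$. Then $\ell(n)\le(\lambda-x)\,8NL/x+12L\sqrt N\le20LH$. Further, $\rho\le\E\,\ell(\sigma(\lambda))\le12L\sqrt N+\xi$, so \eqref{eq:deficit} and Claim~\ref{cl:conf}(c) bound $|\gamma-\ell|$.

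For the second moment, write $\ell=\ell(\tau)$ and $g=\gap^\lambda(\tau)$, and restrict all expectations to clean ads. No change to $\tau$ can reduce the expected loss by more than $g+\xi$.

For $1\le x<N$, replace $\tau$ with $\tau\vee\sigma(\frac{\lambda}{1-x/N})$. If $w\geq\lambda$, the loss does not increase. If also $\ell\geq x$, then $1-\lambda/w\geq x/N$, so the loss drops to $0$. If $w<\lambda$, the loss increases by at most $17LN/x$, by \eqref{eq:screen}. Therefore
\[ \E[\,\ell;\ w\geq\lambda,\ \ell\geq x\,]\le g+17LN/x+\xi, \]
which holds trivially for $x\geq N$. Now use $\ell^2\le1+\ell\,\mathbf 1_{\ell\geq1}+\int_1^H\ell\,\mathbf 1_{\ell\geq x}\,dx$ to get $\E[\ell^2;\,w\geq\lambda]=O(L^2N+Hg)$.

If $w<\lambda$, then $\ell\le12L\sqrt N+y$, where $y=\beta\,(\tau-\sigma(\lambda))_+\le20LH$. Replacing $\tau$ with $\tau\wedge\sigma(\lambda)$ saves exactly $y$ on a clean ad. So $\E\,y\le g+\xi$ and $\E\,y^2\le20LH(g+\xi)$.
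\end{proof}

An ad visited by several sweeps is in effect run by the maximum of their rules.

\begin{lemma}\label{lm:join}
For any rules $\pi,\tau$ and any prices $\lambda,\lambda'$,
\[ \gap^{\lambda'}(\pi\vee\tau)\le\gap^{\lambda'}(\pi)+\gap^{\lambda}(\tau)+(\lambda'-\lambda)\,\E(\tau-\pi)_+ . \]
\end{lemma}

\begin{proof}
Passing from $\pi$ to $\pi\vee\tau$ adds the same impressions as passing from $\pi\wedge\tau$ to $\tau$. Since $\pi\wedge\tau$ is a rule, their expected gain at price $\lambda$ is at least $-\gap^\lambda(\tau)$. Changing the price to $\lambda'$ subtracts $(\lambda'-\lambda)\,\E(\tau-\pi)_+$.
\end{proof}

\subsection{A sufficient statistic with few values}

Fix a bid and a price. Let $\omega$ be the first $n$ with $\lambda\notin\CI(n)$, capped at $M$. It does not depend on the budget.

\begin{lemma}\label{lm:tag}
There is a set of $O(L^2)$ \emph{tags} $z$, each with a length $n_z\le M$, and a randomized map from the CTR and the stack to a tag or a failure symbol $\bot$, such that for every $\mu$:
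\begin{itemize}
\item[(a)] the outcome is $\bot$ with probability at most $T^{-30}$, and if it is a tag $z$ then $\omega\le n_z$;
\item[(b)] given $\mu$ and the tag $z$, the first $n_z$ entries (the \emph{head}) are independent of the remaining entries (the \emph{tail}), and the law of the head depends only on $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta_\lambda=\theta(1\wedge\lambda/b)$ and $\mathrm{logit}\,\mu=\ln\frac{\mu}{1-\mu}$. Cut $[0,1]$ wherever $|\theta(\mu)-\theta_\lambda|=2^{-j}$ for an integer $0\le j\le\lceil\log_2M\rceil$, and wherever $\mathrm{logit}\,\mu$ is an integer in $[-L,L]$. This gives $O(L)$ cells. For a cell on which $2^{-j}\le|\theta(\mu)-\theta_\lambda|\le2^{1-j}$ with such a $j$, put $h=2^{-j}$. For the remaining, central cells put $h=2/M$. Let $n=M\wedge\lceil5L/h^2\rceil$; this will be the length of all tags of the cell. Each cell has $\theta$-length at most $h$, and $nh^2\le6L$. A clean ad in the cell has $\omega\le n$, because $n<M$ implies $2\sqrt{L/n}<h$. Output $\bot$ whenever $\omega>n$.

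In a cell with $|\mathrm{logit}\,\mu|\geq L$, the head is one fixed constant string except with probability $Me^{-L}$. Output the name of the cell if the head is this string, and $\bot$ otherwise.

Consider any other cell, with left endpoint $\mu_0$. Let $v=\mu_0(1-\mu_0)$. As the logit varies by at most $1$, we have $\mu(1-\mu)=\Theta(v)$ on the cell. Since $d\mu/d\theta=2\sqrt{\mu(1-\mu)}$, the cell has length $O(h\sqrt v)$, and
\[ 0\le s:=\mathrm{logit}\,\mu-\mathrm{logit}\,\mu_0\le 1\wedge O(h/\sqrt v). \]
By Bernstein's inequality there is an interval $[c_0,c_1]$, depending only on the cell, that contains $c=c(n)$ except with probability $2e^{-L}$, and has length
$O(nh\sqrt v+\sqrt{nvL}+L)=O(L\sqrt v/h+L)$.
Thus $s\,(c_1-c_0)=O(L)$. If $c\in[c_0,c_1]$, draw
\[ j\sim\mathrm{Poisson}\big(s\,(c-c_0)\big). \]
For a suitable absolute constant $C_3$, we have $j\le C_3L$ except with probability $e^{-L}$. In that case output the tag $(\text{cell},j)$. In all other cases output $\bot$. This proves (a).

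Let $P_\mu(x)=\mu^c(1-\mu)^{n-c}$ be the probability of a head $x$ with $c$ clicks. If $x$ passes the two tests $\omega\le n$ and $c\in[c_0,c_1]$, the joint probability of $x$ and $j$ is
\[ P_\mu(x)\,e^{-s(c-c_0)}\,\frac{s^j(c-c_0)^j}{j!}
=\Big[P_{\mu_0}(x)\,(c-c_0)^j\Big]\cdot\Big[\Big(\frac{1-\mu}{1-\mu_0}\Big)^n\,\frac{e^{sc_0}s^j}{j!}\Big], \]
with $0^0=1$. The tests and the first factor do not involve $\mu$, and the second factor does not involve $x$. The tail was not used. This proves (b).
\end{proof}

Put $U(n)=(N_i-c(n))\,\mathbf 1_{n<\zeta}$ and $V(n)=n\,\mathbf 1_{n<\zeta}$. If $\tau$ is $\lambda$-admissible, then $\tau<\zeta$ implies $\tau\le\omega$. So $U(\tau)$ and $V(\tau)$ are functions of the first $\omega$ entries. For a clean ad, $\tau\geq\zeta$ implies that $w>\lambda$ and that the ad is exhausted. Hence
\begin{equation}\label{eq:UV}
\ell(\tau)=\alpha\,U(\tau)+\beta\,V(\tau)\qquad\text{for a clean ad.}
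\end{equation}

\begin{corollary}\label{cor:features}
For each price there is a map $\phi$ from $\lambda$-admissible profiles to $\mathbb R^d$, with $d=\Theta(DL^2)$, which does not depend on the lists, such that $\gap^\lambda(\tau)$ is an affine function of $\phi(\tau)$ up to an error $\xi$.
\end{corollary}

\begin{proof}
By \eqref{eq:UV} and Lemma~\ref{lm:tag},
\[ \textstyle \E\,\ell_i(\tau_i)=\sum_z\big(\E[\alpha;z]\;\E[U_i(\tau_i)\mid z]+\E[\beta;z]\;\E[V_i(\tau_i)\mid z]\big)+\xi. \]
The factors $\E[\alpha;z]$ and $\E[\beta;z]$ are common to a group, and the conditional expectations do not depend on the lists. As coordinates of $\phi$, take the sums of these conditional expectations over each group, padded with zeros if needed.
\end{proof}

\subsection{The list benchmark}

We now bound what can be gained by reasoning by elimination. The idea is that an algorithm learns essentially nothing from the lists beyond the number of ads with each tag.

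\begin{lemma}\label{lm:oracle}
Fix a price $\lambda$ and any algorithm $\mathcal B$, which may know the lists. With probability at least $1-T^{-20}$, its impressions vector satisfies $\Gamma^\lambda(\vec n)\geq-O(DL^5H)\geq-W$.
\end{lemma}

\begin{proof}
For each ad, round $\alpha$ and $\beta$ at random, without bias and with fresh randomness, to neighboring elements $\tilde\alpha,\tilde\beta$ of $\{0\}\cup\{2^{-j}:0\le j\le L\}$. The \emph{type} of an ad consists of its group, its tag, $\tilde\alpha$ and $\tilde\beta$. There are $d_1=O(DL^3)$ types, and Lemma~\ref{lm:tag}(b) remains true given the type. Define
\[ f(n)=\tilde\alpha\,U(\chi(n))+\tilde\beta\,V(\chi(n)),\qquad \textstyle\Pi=\prod_i\big(1+f_i(n_i)/H'\big), \]
where $H'=C_4LH$ for a large absolute constant $C_4$.

We have $f(n)=f(n\wedge\omega)$. Indeed, let $n\geq\omega$. If $\sigma(\lambda)\le\omega$ then $\chi(n)=\sigma(\lambda)$, and otherwise $\omega=\zeta$ and $f(n)=0$. For a clean ad, \eqref{eq:UV} shows that $f(n)\le2\ell(\chi(n))+1$, and that $f(n)$ has mean $\ell(\chi(n))$ over the rounding.

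\emph{Step 1: independent ads.} Consider an auxiliary model in which the CTRs are drawn independently, each from the list of its group. For each type, fix an arbitrary queue of tails. When an ad has had $\omega$ impressions, its tail is replaced with the next one in the queue of its type. (Nothing is replaced if the queue is empty or the tag is $\bot$.) This does not affect $f$.

For any rule $\tau$, let $g=\gap^\lambda(\chi(\tau))\geq0$. Since $\frac1{1+x}\le1\wedge(1-x+x^2)$ for $x\geq0$, Lemma~\ref{lm:var} gives
\begin{equation}\label{eq:one-ad}
\E\Big[\frac1{1+f(\tau)/H'}\Big]\le1-\frac{\rho+g}{H'}+\frac{O(L^2N+LHg)}{H'^2}+\xi\le\exp\Big(-\frac{\rho}{H'}+O\Big(\frac1k\Big)\Big).
\end{equation}

Reveal each ad's stack one entry at a time, and reveal everything about the ad at time $\omega$. Stopping times of this filtration that go past neither $\omega$ nor exhaustion are rules. Let $F_i(n)$ be the largest conditional expectation at time $n$ of $(1+f_i(\tau)/H')^{-1}$, over such stopping times $\tau\geq n$. It is a supermartingale in $n$, and its initial mean is bounded by \eqref{eq:one-ad}.

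Given the queues and the coins of $\mathcal B$, each choice of $\mathcal B$ is determined by what has been revealed, and it advances only one of the independent ads. So $\prod_iF_i(n_i(t)\wedge\omega_i)$ is a supermartingale in the round $t$, where $n_i(t)$ counts impressions so far. Its final value dominates the conditional mean of $1/\Pi$. Let $\mathcal E$ be the event $\ln\Pi\le\sum_i\rho_i/H'-x$. By Markov's inequality, for any queues,
\begin{equation}\label{eq:aux}
\Pr\nolimits_{\rm aux}[\mathcal E]=O(e^{-x}).
\end{equation}

\emph{Step 2: shuffled ads.} In the real model, condition on the multiset of (type, tail) pairs, assuming that no tag is $\bot$. Let $\kappa_y$ be the number of ads of type $y$. The types are then arranged uniformly at random in each group. The heads are independent given the types. Independently of the heads, the tails of each type are matched uniformly at random to the ads of this type.

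We may defer the choice of an ad's tail until it has had $\omega$ impressions. So the run of $\mathcal B$ and the value of $\Pi$ have the same law as in the auxiliary model with these tails queued in random order, conditioned on the counts being $\kappa$. By \eqref{eq:aux}, $\Pr[\mathcal E\mid\kappa]\le O(e^{-x})/\Pr_{\rm aux}[\kappa]$.

We claim that $\Pr[\kappa]\le(k+1)^{d_1}\Pr_{\rm aux}[\kappa]$. Groups are independent in both models, so consider one group, of size $k'$. Let $\nu_y$ be the marginal probability of type $y$, and let $a_y=\kappa_y/(k'\nu_y)$ and $a_\bot=0$. In the real model the types $y_1,\ldots,y_{k'}$ of the list entries are independent. By the AM--GM inequality, $\E\prod_ja_{y_j}\le(\sum_y\nu_ya_y)^{k'}=1$, so $\Pr[\kappa]\le\prod_ya_y^{-\kappa_y}$. In the auxiliary model the counts are multinomial. Their probability is at least $\prod_ya_y^{-\kappa_y}$ divided by $k'+1$ to the power of the number of types~\cite[Theorem 11.1.4]{CT}. The claim follows.

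There are at most $(k+1)^{d_1}$ vectors $\kappa$. Hence $\Pr[\mathcal E\text{ and no }\bot]\le(k+1)^{2d_1}\,O(e^{-x})$, which is at most $T^{-22}$ for some $x=O(DL^4)$.

\emph{Step 3: removing the rounding.} Condition on the CTRs, the stacks and $\vec n$, and suppose all ads are clean. The roundings are still independent, so the mean of $\Pi$ is at most $\exp(\sum_i\ell_i(\chi(n_i))/H')$. Markov's inequality, Step 2 and Claim~\ref{cl:clip} now give $\sum_i(\ell_i(n_i)-\rho_i)\geq-O(DL^5H)$, except with probability $O(T^{-22})$.

Finally, given the CTRs, $\sum_i(b_i-\alpha_i)(c_i(n_i)-\mu_in_i)$ is the final value of a martingale with increments in $[-1,1]$. If all ads are clean, its predictable variation is at most $\sum_i\mu_in_i\le7LH^2$. By Freedman's inequality~\cite{freedman}, it is $O(LH)$ except with probability $O(T^{-22})$. Now apply \eqref{eq:deficit}.
\end{proof}

\subsection{The price search}

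Run \alg{} and the list benchmark on the same CTRs and stacks, as in the coupling argument of~\cite{slivkins}. Let $\vec n$ and $\vec n^*$ be their impressions vectors.

The algorithm reuses stacks, so we need concentration for all profiles it might select. Each profile chosen or swept in a trial is determined by the price, its place in the trial, and $O(dL)$ rounded numbers. So all of them lie in a fixed family $\mathcal F$ with $\ln|\mathcal F|=O(dL^2)$. Draw the $T^2$ random orders in advance. A \emph{piece} $(\tau,I)$ is a profile $\tau\in\mathcal F$ together with a prefix $I$ of one of the orders. A \emph{plan} $\pi$ is a collection of at most $J$ pieces. Its rule $\pi_i$ is the maximum of $\tau_i$ over the pieces with $i\in I$, or $0$ if there are none. There are $\exp(O(JdL^2))$ ways to specify a plan. Let
\[ \psi(g)=\sqrt{QH(QH+g)}\ \le\ g/2+QH\ \le\ g/2+W. \]

\begin{claim}\label{cl:good}
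With probability at least $1-1/T$, the following hold for all grid prices $\lambda$, pieces $(\tau,I)$ and plans $\pi$.
\begin{itemize}
\item[(a)] All ads are clean, $\Gamma^\lambda(\vec n)\geq-W$ and $\Gamma^\lambda(\vec n^*)\geq-W$.
\item[(b)] If $\pi_i$ is $\lambda$-moderate for $i\in I$, then $\sum_{i\in I}\gamma_i(\pi_i)$ is within $\psi(g)$ of $g=\sum_{i\in I}\gap_i^\lambda(\pi_i)$.
\item[(c)] If $\tau$ is $\lambda$-moderate, then $\sum_{i\in I}\gap^\lambda_i(\tau_i)$ is within $\psi(\bar g)$ of $\bar g=|I|\,\gap^\lambda(\tau)$.
\item[(d)] If $\tau$ is $\lambda$-admissible, then each of $\sum_{i\in I}(\tau_i-\pi_i)_+$ and $\sum_{i\in I}\E(\tau_i-\pi_i)_+$ is at most twice the other plus $QN/\lambda$.
\item[(e)] For a sweep, let $X$ be the number of rounds it would need to process all $k$ ads. If it makes its check after the $j$-th ad, then $kA/(2j)\le X\le2kA/j$.
\end{itemize}
\end{claim}

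\begin{proof}
Part (a) follows from Lemma~\ref{lm:oracle}. For (b) and (d), condition on the orders. We use the inequality of Carlen, Lieb and Loss~\cite{CLL}: for a uniformly random permutation $p$ and nonnegative functions $h_i$,
\[ \textstyle \E\prod_ih_i(p(i))\le\prod_i\big(\E\,h_i(p(i))^2\big)^{1/2}. \]
If $X_i$ is a function of the CTR and stack of ad $i$, this and Jensen's inequality give $\E\,e^{s\sum X_i}\le\prod_i(\E\,e^{2sX_i})^{1/2}$. So Bernstein's inequality holds for $\sum X_i$ with the exponent halved.

In (b), apply it to the deficits restricted to clean ads. By Lemma~\ref{lm:var}, they have size $O(LH)$ and total variance $O(L^2H^2+LHg)$. In (d), the summands lie in $[0,8NL/\lambda]$. In (c), they lie in $[0,21LH]$ and are sampled without replacement, for which Bernstein's inequality also holds~\cite[Theorem 4]{hoeffding}. Our choice of $Q$ pays for the union bound.

For (e), condition on the stacks and on everything before the sweep. Each ad needs at most $8NL/\lambda\le A/L^2$ rounds, since $\delta N\le H$. The order is fresh. So with probability $1-T^{-20}$, for every $j$ the time needed for the first $j$ ads is within $\frac{jX}{4k}+\frac A8$ of $\frac{jX}k$. At the check, this time lies in $[A,\frac98A]$.
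\end{proof}

From now on we assume that the conclusions of Claim~\ref{cl:good} hold.

\begin{lemma}\label{lm:learn}
Each call $\mathtt{Sweep}(\tau,m)$ at price $\lambda$ satisfies $m\,\gap^\lambda(\tau)\le W$.
\end{lemma}

\begin{proof}
Let $\tau^\circ$ be a $\lambda$-admissible profile with the smallest gap. We show by induction that $\tau^\circ\in S_r$ and that $\gap^\lambda(\tau)\le\gap^\lambda(\tau^\circ)+\eta_r$ for all $\tau\in S_r$. For $r=0$ this follows from Lemma~\ref{lm:var}.

Suppose that level $r$ is run. Then $m_r\eta_r=21Lm_0H$ and $m_r\le k$, so by Claim~\ref{cl:clip} all gaps in $S_r$ are at most $2\eta_r$. If the sweep is completed, then by Claim~\ref{cl:good}(b,c) the average deficit of each $\tau^j$ on its $m_r$ ads differs from $\gap^\lambda(\tau^j)$ by at most
\[ 2\,\psi(4m_r\eta_r)/m_r\le\eta_r\sqrt{Q/m_0}=\eta_r/(40d). \]
By Corollary~\ref{cor:features}, the score of each $\tau\in S_r$ is then within $\eta_r/20+O(dT^{-3})\le\eta_r/8$ of $\gap^\lambda(\tau^0)-\gap^\lambda(\tau)$. So $\tau^\circ$ survives, and each survivor is within $\eta_r/2$ of it. This completes the induction.

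By Lemma~\ref{lm:join}, the profile swept at level $r$ has gap at most $2(d+1)\eta_r\le W/m_r$. The commit happens when $m_r>k/(20J)$, so its gap is at most $\eta_r+18LH/k\le W/k$.
\end{proof}

Let $\lambda_*$ be the final value of $\bar\lambda$. Call a sweep \emph{relevant} if its price is below $\lambda_*/(1-\eps)$.

\begin{lemma}\label{lm:count}
There are at most $J$ relevant sweeps.
\end{lemma}

\begin{proof}
We claim that if an abort is followed by four successes in a row, then one of them causes a reset. Suppose $\mathtt{Sweep}(\tau,m)$ is aborted at price $\lambda$ and step $\delta$, having started with $R$ rounds left. By Claim~\ref{cl:good}(e),
\[ X\geq R/8\qquad\text{and}\qquad X\geq \frac{kA}{2m}=\frac{50\,kW}{m\delta\lambda}. \]
Unless a reset comes earlier, the fourth success commits to a profile $\pi$ at price $\lambda'=\lambda e^{-\delta}\le\lambda-\delta\lambda/2$. Gaps are nonnegative, so Lemmas~\ref{lm:join} and~\ref{lm:learn} give
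$(\lambda-\lambda')\sum_i\E(\tau_i-\pi_i)_+\le W+kW/m$.
By Claim~\ref{cl:good}(d) and $\delta QN\le W$,
\[ \sum_i(\tau_i-\pi_i)_+\le\frac{9\,kW}{m\delta\lambda}\le X/2. \]
So at least $X/2\geq R/16$ rounds pass between the start of the aborted sweep and the end of this commit. Since $R\le R_0$, a reset follows.

There are $O(L)$ resets, and $O(L)$ aborts between consecutive resets. By the claim, all but $O(L^2)$ trials are successes with step $\eps/2$. Of these, at most $O(1)$ have a price in $[\lambda_*,\frac{\lambda_*}{1-\eps})$ if $\eps\le\frac12$. If $\eps>\frac12$, there are only $O(L)$ of them in all. Each trial has $O(L)$ sweeps. None of these constants depends on $C_1$.
\end{proof}

\begin{lemma}\label{lm:final}
$\Gamma^{\lambda_*}(\vec n)\le O(JW)$.
\end{lemma}

\begin{proof}
Let $Z=\Gamma^{\lambda_*}(\vec n)$; we may assume $Z\geq0$. Let $\pi^*$ be the profile of the last successful commit. If there is none, then $\lambda_*=1$ and we take the zero profile, which has gap $0$. In both cases $\pi^*$ is $\lambda_*$-admissible and $k\,\gap^{\lambda_*}(\pi^*)\le W$. It dominates the profile of every sweep that is not relevant.

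Build a plan $\pi$ by starting from $\pi^*$ and adding the other relevant sweeps in chronological order, each with the prefix of ads it has finished. Then $n_i=\pi_i$, except for at most one ad that is interrupted by the horizon. A trial with step $\delta$ has price at least $\lambda_*e^{-\delta}\geq(1-\frac\eps2)\lambda_*$, so all $\pi_i$ and $n_i$ are $\lambda_*$-moderate. By Claim~\ref{cl:good}(b) and Lemma~\ref{lm:var},
\begin{equation}\label{eq:Z}
Z\le\tfrac32\,g+2W,\qquad\text{where }\textstyle g=\sum_i\gap_i^{\lambda_*}(\pi_i).
\end{equation}

We bound the increase in $g$ when a piece $(\tau,I)$ is added to the plan $\pi'$ built so far. Suppose it comes from $\mathtt{Sweep}(\tau,m)$ at price $\lambda$ and step $\delta$. By Lemma~\ref{lm:join}, Claim~\ref{cl:good}(c) and Lemma~\ref{lm:learn}, the increase is at most
\[ \textstyle 3W+(\lambda_*-\lambda)\sum_{i\in I}\E(\tau_i-\pi'_i)_+ . \]
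There are three cases. If $\lambda\geq\lambda_*$, this is at most $3W$.

Next, let $\lambda<\lambda_*$ and suppose that the sweep is not long. Then it lasts at most $2A$ rounds. Since $\pi'$ dominates the impressions made before the sweep, $\sum_{i\in I}(\tau_i-\pi'_i)_+\le2A$. By Claim~\ref{cl:good}(d), the sum of expectations is at most $5A$. As $\lambda_*-\lambda\le2\delta\lambda$, the increase is $O(W)$.

Finally, let $\lambda<\lambda_*$ and suppose that the sweep is long. By Claim~\ref{cl:good}(e), $X\le R/2$. So the sweep is completed, and $|\tau|=\sum_i\tau_i\le T$. It is not a commit, because then we would have $\lambda_*\le\lambda$. Hence $m\le k/(20J)$. Comparing \eqref{eq:reward} at the two prices,
\[ \Gamma^{\lambda_*}(\tau)=Z+\Gamma^\lambda(\tau)-\Gamma^\lambda(\vec n)+(\lambda_*-\lambda)\,(|\tau|-|\vec n|). \]
The last term is at most $1$, because $|\vec n|=T$ or $\lambda_*\le1/T$. The profile $\tau$ is moderate at both prices. So Claim~\ref{cl:good}(a,b) and Lemma~\ref{lm:learn} give
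\[ k\,\gap^{\lambda_*}(\tau)\le2Z+O(kW/m). \]
Now apply Lemma~\ref{lm:join} with both prices equal to $\lambda_*$, and then Claim~\ref{cl:good}(c). The increase is at most
$\frac32\,m\,\gap^{\lambda_*}(\tau)+W\le\frac{3Z}{20J}+O(W)$.

Summing over at most $J$ sweeps gives $g\le\frac3{20}Z+O(JW)$. By \eqref{eq:Z}, $Z\le\frac9{40}Z+O(JW)$, and the lemma follows.
\end{proof}

By \eqref{eq:reward}, the reward of the list benchmark exceeds that of \alg{} by
\[ \Gamma^{\lambda_*}(\vec n)-\Gamma^{\lambda_*}(\vec n^*)+\lambda_*\,(|\vec n^*|-|\vec n|)\ \le\ O(JW)+W+1. \]
The failure event of Claim~\ref{cl:good} adds at most $1$ in expectation. Since $JW=O(D^4L^{19}H)$, Theorem~\ref{thm:main} is proved.

\section{Lower bound: proof of Theorem~\ref{thm:lb}}

The assumption on $T$ implies $k,N\geq C^2$. Below, $o(1)$ denotes a quantity that tends to $0$ as $C$ grows. The expected reward of any algorithm is $\E\sum_i\mu_in_i$, where $n_i$ counts the impressions of ad $i$. It is at most $T/2+\E\sum_i(\mu_i-\frac12)n_i$, with equality if all rounds are used. In both cases below, the algorithm cannot tell whether it pays to search for rare good ads.

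\xhdr{Many ads: $k>N/576$.}
Let $\delta=\frac1{120}\sqrt{N/k}\le\frac15$. Let $G_\pm$ put mass $\frac14$ on $0$, mass $\frac{1\pm\delta}{4N}$ on $1$, and the rest on $\frac12$. Draw the list i.i.d.\ from $G_\pm$. On average over the list, the list benchmark is at least as good as any policy that knows the sign.

Suppose that the algorithm shows $K$ distinct ads. A newly shown ad has CTR distributed as $G_\pm$. It contributes at most $N/2$ to $\sum_i(\mu_i-\frac12)n_i$ if its CTR is $1$, and at most $-\frac12$ if its CTR is $0$. So the algorithm earns at most $T/2\pm\frac\delta8\,\E_\pm K$. Moreover,
$k\,\mathrm{KL}(G_+\|G_-)\le k\,\chi^2(G_+\|G_-)\le3k\delta^2/N\le\frac18$.
By Pinsker's inequality, $\E_+K-\E_-K\le k/4$.

Consider the following policy, with $m=k$ for $G_+$ and $m=\lfloor k/4\rfloor$ for $G_-$. First show each of $m$ ads until its first non-click or exhaustion. Then use ads that have had both a click and a non-click; these have CTR $\frac12$. Without a horizon, the first phase has $\E\sum_i(\mu_i-\frac12)n_i=\pm\delta m/8$. Its length $Y$ has mean at most $3k$ and variance at most $kN$. So the horizon costs at most
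\[ \E(Y-T)_+\le\frac{kN}{4(T-3k)}=o(1)\sqrt{kN}. \]
Each ad starts with a click followed by a non-click with probability at least $\frac18$, and can then be shown $N-1$ more times. So all rounds are used except with probability $e^{-\Omega(k)}$, and $Te^{-\Omega(k)}=o(1)$. The policy thus earns at least $T/2\pm\delta m/8-o(1)\sqrt{kN}$. The two average regrets add up to at least
\[ \tfrac\delta8\big(k-\E_+K+\E_-K-\tfrac k4\big)-o(1)\sqrt{kN}\ \geq\ \tfrac{\delta k}{16}-o(1)\sqrt{kN}\ =\ \Omega(\sqrt{kN}). \]

\xhdr{Few ads: $k\le N/576$.}
Let $\Delta=6\sqrt{k/N}\le\frac14$ and $u=k/\Delta=\sqrt{kN}/6$, so that $N\Delta=36u$. The list $\mathcal L_0$ has $\lfloor k/2\rfloor$ \emph{bad} entries $\frac12-\Delta$, and its other entries are $\frac12$. The list $\mathcal L_1$ replaces one bad entry with a \emph{special} entry $\frac12+\Delta$. Let $a=10^{-6}$.

To \emph{test an ad at level $x$}, show it until it is exhausted or $c(n)-xn\le-1/\Delta$. If $\mu\le x-\Delta/2$, this takes at most $3/\Delta^2$ rounds in expectation, by Wald's identity. If $\mu\geq x+\Delta/2$, then $e^{-4\Delta(c(n)-xn)}$ is a supermartingale by Hoeffding's lemma, so the ad is exhausted with probability at least $1-e^{-4}$.

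On $\mathcal L_0$, test the first $\lceil ak\rceil$ ads at level $\frac12-\frac\Delta2$, and then show any available ads. Except with probability $e^{-\Omega(k)}$, a quarter of these tests would exhaust their ads, and so the tests fill the horizon. Since $T\Delta\,e^{-\Omega(k)}=o(u)$, the benchmark earns at least $T/2-4au$.

On $\mathcal L_1$, first test the last $\lfloor k/2\rfloor$ ads at level $\frac12+\frac\Delta2$, and then proceed as on $\mathcal L_0$. In the first phase, the ads that are not special take at most $3k/\Delta^2=N/12$ rounds in expectation. So the special ad gets at least $N$ impressions with probability at least $\frac13$. The bad ads cost at most $4u$. The benchmark thus earns at least $T/2+12u-4u=T/2+8u$.

Suppose that an algorithm has regret at most $au$ on $\mathcal L_0$. Then it shows bad ads at most $5au/\Delta$ times in expectation. So a uniformly random bad ad $j$ has $\E\,n_j\le11a/\Delta^2$, and $\Pr[n_j>N/100]=o(1)$. Making $j$ special produces a uniformly shuffled $\mathcal L_1$. As $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)\le22\Delta^2$, the KL-divergence between the two joint laws of $j$ and the history is at most $242a$. By Pinsker's inequality, $\Pr[n_j>N/100]\le0.02$ on $\mathcal L_1$. From any point, exhausting the special ad takes at most $2N$ impressions in expectation. Hence $\E\,n_j\le N/10$ on $\mathcal L_1$, and the algorithm earns at most $T/2+3.6u$ there. Its regret on $\mathcal L_1$ is at least $4u$. This proves Theorem~\ref{thm:lb}.

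\section{Related work}

Budgets in MAB-based ad allocation were considered by Pandey and Olston~\cite{PO} and by Slivkins~\cite{slivkins}, from whom we take the model and the coupling through stacks. Combes, Jiang and Srikant~\cite{CJS} obtained asymptotically optimal logarithmic regret for a fixed set of ads. \emph{Bandits with knapsacks}~\cite{BwK} is a more general model, with regret $\tilde O(\sqrt{k\,\mathrm{OPT}}+\mathrm{OPT}\sqrt{k/B})$, where $\mathrm{OPT}$ is the optimal reward and $B$ is the smallest budget; see~\cite{FJ,SS} for instance-dependent bounds. These regret bounds compare with a benchmark that knows the labels. They apply to the list benchmark as well, but in the worst case they give no better than $\sqrt{kT}$ in the range of Theorem~\ref{thm:lb}.

Averaging over relabelings is an established way to define instance optimality in best-arm identification, where one seeks a multiplicative guarantee; see~\cite{ChenLi} and the recent resolution of the gap-entropy conjecture~\cite{AKL}. Our guarantee is additive. We are not aware of prior work on this benchmark in the presence of budgets.

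\xhdr{Compound decisions.}
The list benchmark is a sequential version of the permutation-invariant oracle in Robbins' compound decision problem~\cite{robbins}. For a fixed sample, this oracle was compared with rules that treat each coordinate separately by Hannan and Robbins~\cite{HR}, Greenshtein and Ritov~\cite{GR}, and Han and Niles-Weed~\cite{HNW}. Lemma~\ref{lm:oracle} is a comparison of this kind for an oracle that chooses its samples adaptively. It is well known that smooth mixtures have small approximate dimension~\cite{GV}. Lemma~\ref{lm:tag} needs a factorization with nonnegative terms, so that the tag is a random variable on which one can condition, in the spirit of Wyner's common information~\cite{wyner}.

\xhdr{Bandits with many arms.}
With a known prior, separating the arms by a price on time is classical~\cite{whittle,GM}; see~\cite{ZF} for sharp results with many arms. Infinitely many arms with i.i.d.\ means are studied in~\cite{berry,CH}, under assumptions on the tail of the prior. Empirical Bayes methods have been used to tune bandit algorithms on sample instances~\cite{hsu}, to pool arms in a random-effect model~\cite{ZK}, and for estimation after adaptive experiments~\cite{AGT}. Corollary~\ref{cor:main}(b) compares with the Bayes-optimal policy itself, within one run and for every exchangeable prior. Within a trial we use standard phased elimination for linear rewards, with the spanners of Awerbuch and Kleinberg~\cite{AK}.

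\end{document}
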